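# A Short Proof of the Generalization Bounds for Clean-Label Backdoor Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Liu, Miao, Gao and Zhang (2024) bounded the clean and the poison population error of a network by its performance on a training set that carries a clean-label backdoor. Their proofs extract i.i.d. subsamples from the poisoned set, class by class, and apply Rademacher bounds to each. We derive both of their main theorems from one elementary inequality, which is proved by estimating a single expectation and applying Markov's inequality. No subsample is extracted, and neither a concentration inequality nor a generalization bound is quoted. The resulting bounds are also stronger: for a fixed architecture, the remainder improves from $O(1/\sqrt N)$ to $O(\ln N/N)$.

## 1. Introduction

A generalization bound controls the *population error* $\mathcal E(\mathcal F,\mathcal D_S)$ of a network $\mathcal F$ on a distribution $\mathcal D_S$ by its *empirical error* on a training set $\mathcal D_{\rm tr}$ of size $N$. The classical bounds assume that the training samples are i.i.d. (Vapnik & Chervonenkis, 1971; Mohri et al., 2018).

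A clean-label backdoor attack breaks this assumption. The attacker picks a random $\alpha$ fraction of the samples with a target label $l_p$ and adds a trigger $\mathcal P(x)$ to their inputs, which produces a poisoned set $\mathcal D_P$. Yu et al. (2024) proved two main theorems in this setting, their Theorems 4.1 and 4.5. We ask how much of the machinery in their proofs is needed.

**Q1: Can the clean error be bounded without finding i.i.d. samples inside $\mathcal D_P$?**

It can. We keep the original i.i.d. set $\mathcal D_{\rm tr}$ and regard the attack as hiding some of its members. Any $k$ given samples are all hidden with probability at most $\alpha^k$, and this is the only property of the attack that we use.

**Theorem 1.1 (Informal).** *Fix the architecture. With high probability, every network satisfies*
$$\mathcal E(\mathcal F,\mathcal D_S)\le \frac{2}{1-\alpha}\Big(\mathcal E(\mathcal F,\mathcal D_P)+O\Big(\frac{\ln N}{N}\Big)\Big).$$

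**Q2: Does the bound for triggered inputs need a second probabilistic argument?**

It does not. We hide the *unpoisoned* target samples instead and apply the same inequality.

**Theorem 1.2 (Informal).** *Suppose the trigger satisfies the three conditions of Yu et al., with parameters $\epsilon,\tau,\lambda$. With high probability, the rate at which triggered inputs miss the label $l_p$ is at most*
$$\lambda\, O\Big(\frac1\alpha\Big(\mathcal R(\mathcal F,\mathcal D_P)+\frac{\ln N}{N}\Big)+\epsilon+\tau\Big),$$
*where $\mathcal R$ is the empirical cross-entropy risk.*

Section 4 gives the exact statements and recovers the published theorems from them. The complete proofs are in Appendices A and B.

## 2. Related Work

**Generalization bound.** The ghost sample and the random exchange of sample pairs are due to Vapnik & Chervonenkis (1971). It is classical that a factor larger than one in front of the empirical error allows a remainder of order $\ln N/N$. Exponential-moment and shifted-process arguments for such rates appear in Catoni (2004), Liang et al. (2015) and Zhivotovskiy & Hanneke (2018). When nothing is hidden, our Theorem A.2 is a bound of this known type. To handle the hidden samples, we borrow the auxiliary random subset from the proof of the Chernoff bound by Impagliazzo & Kabanets (2010).

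**Backdoor attacks.** Manoj & Blum (2021) analyzed backdoors through VC theory, and Wang et al. (2024) bounded the risks of a backdoored model in terms of the poisoning ratio. The closest work is Yu et al. (2024). The model, the conditions (c1)–(c3) and the order in which those conditions are applied are theirs. Xiang et al. (2026) apply their poison bound to generative data augmentation and state a clean bound of the same shape. We know of no earlier simplification of the two proofs. Our contribution is to replace all of their sampling arguments by Theorem A.2.

## 3. Notation

### 3.1. Basic Notation

Let $\mathcal D_S$ be a distribution on $[0,1]^n\times[m]$ with $m\ge2$. The training set consists of i.i.d. samples $z_i=(x_i,y_i)$, $i\in[N]$.

A network $\mathcal F\in\mathcal H_{W,D}$ has $D$ hidden ReLU layers of width at most $W$, affine logits $f_1,\dots,f_m$, and softmax outputs $\mathcal F_1,\dots,\mathcal F_m$. The input layer counts toward the width, so $n\le W$. The prediction $\widehat{\mathcal F}(x)$ is the label with the largest logit, with ties broken by a fixed rule. Put
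$$V=mW^2D^2,\qquad \mathcal H_{W,D,1}=\{(x,y)\mapsto\mathcal F_y(x):\mathcal F\in\mathcal H_{W,D}\}.$$

For a class $H$ of real functions, the growth function $\Pi_H(k)$ is the largest number of distinct value vectors that $H$ produces on $k$ points. The Rademacher complexity is
$$\mathrm{Rad}^{\mathcal D}_k(H)=\mathbb E\sup_{h\in H}\frac1k\sum_{i\le k}\sigma_ih(z_i),$$
with independent $z_i\sim\mathcal D$ and independent uniform signs $\sigma_i$. We need it only for comparison with the published statements. As usual, suprema are taken to be measurable. Throughout, $\alpha,\delta\in(0,1)$.

### 3.2. Backdoor Attack

Fix a trigger $\mathcal P:\mathbb R^n\to\mathbb R^n$ and a label $l_p$ with $\eta=\mathbb P(y=l_p)\in(0,1)$. Write $\mathcal D_S^{l_p}$ for $\mathcal D_S$ conditioned on $y=l_p$.

**The poisoned training set.** Let $T=\{i:y_i=l_p\}$, and let $J$ be a uniformly random subset of $T$ of size $\lfloor\alpha|T|\rfloor$. Replacing $x_i$ by $x_i+\mathcal P(x_i)$ for each $i\in J$ gives $\mathcal D_P$.

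**The quantities to be bounded.** The clean and poison population errors are
$$\mathcal E(\mathcal F,\mathcal D_S)=\mathbb P_{\mathcal D_S}\big(\widehat{\mathcal F}(x)\ne y\big),\qquad \mathcal E_P(\mathcal F,\mathcal D_S)=\mathbb P_{\mathcal D_S}\big(\widehat{\mathcal F}(x+\mathcal P(x))\ne l_p\big).$$
The averages of $\mathbf 1(\widehat{\mathcal F}(x)\ne y)$ and $-\ln\mathcal F_y(x)$ over $\mathcal D_P$ are denoted by $\mathcal E(\mathcal F,\mathcal D_P)$ and $\mathcal R(\mathcal F,\mathcal D_P)$.

## 4. Generalization Bounds under Poison

### 4.1. Clean Generalization Error Bound

We begin with the exact form of Theorem 1.1. All implied constants in this subsection are absolute.

**Theorem 4.1.** *With probability at least $1-\delta$, every $\mathcal F\in\mathcal H_{W,D}$ satisfies*
$$\mathcal E(\mathcal F,\mathcal D_S)\le\frac2{1-\alpha}\Big(\mathcal E(\mathcal F,\mathcal D_P)+\frac{O(V\ln(VN))+\log_2(1/\delta)}{N}\Big).\tag{1}$$

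**Proof idea.** Let $\gamma=(1-\alpha)/2$. Give a network a factor $1/2$ for each mistake on an unpoisoned sample, and a factor $1+\gamma$ for each mistake on a ghost sample. After averaging over $J$, each mistake on $\mathcal D_{\rm tr}$ contributes at most $1-\gamma$. The factors $1\pm\gamma$ then cancel by symmetry. The proof is in Appendix A.

**Corollary 4.2 (Theorem 4.1 of Yu et al.).** *With probability at least $1-\delta-(V\ln^2V)/N$, every $\mathcal F\in\mathcal H_{W,D}$ satisfies*
$$\mathcal E(\mathcal F,\mathcal D_S)\le\frac{4-2\alpha}{1-\alpha}\mathcal E(\mathcal F,\mathcal D_P)+O\Big(\sqrt{\frac{V}{N(1-\alpha)^2}}+\sqrt{\frac{\ln(2/\delta)}{N(1-\alpha)}}\Big).\tag{2}$$
*If $V$ is replaced by $V\ln(eN)$ in (2), the probability is at least $1-\delta$ for every $N$.*

**Remark 4.3.** The published statement is (2) with probability $1-\delta-O(1/N)$. The published proof obtains the version with $V\ln(eN)$ and then drops the logarithm. Corollary 4.2 covers both readings. In the version without the logarithm, our $O(1/N)$ term depends on the architecture. Proposition C.1 shows that such a dependence cannot be avoided.

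### 4.2. Poison Generalization Error Bound

Next we give the exact form of Theorem 1.2. For $\mathcal F,\mathcal G\in\mathcal H_{W,D}$, $\epsilon,\tau>0$ and $\lambda\ge1$, the conditions of Yu et al. are:

- **(c1)** $\mathbb E_{\mathcal D_S^{l_p}}\,\mathcal G_{l_p}(x+\mathcal P(x))\le\epsilon$.
- **(c2)** $\mathbb P(\mathcal P(x)\in A\mid y\ne l_p)\le\lambda\,\mathbb P(\mathcal P(x)\in A\mid y=l_p)$ for all measurable $A$.
- **(c3)** $\mathbb E_{\mathcal D_S}\big|(\mathcal F-\mathcal G)_{l_p}(\mathcal P(x))-(\mathcal F-\mathcal G)_{l_p}(x+\mathcal P(x))\big|\le\tau$.

**Theorem 4.4.** *With probability at least $1-\delta$, conditions (c1)–(c3) imply*
$$\mathcal E_P(\mathcal F,\mathcal D_S)\le\frac{4\lambda}{\alpha\eta}\Big(\mathcal R(\mathcal F,\mathcal D_P)+\frac{\kappa+\log_2(1/\delta)}N\Big)+2\lambda\epsilon+\frac{4\lambda\tau}{\eta}.\tag{3}$$
*This holds*

*(a) for any one fixed $\mathcal F$, with $\kappa=1$;*

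*(b) for all $\mathcal F\in\mathcal H_{W,D}$ simultaneously, with $\kappa=O(V\ln(VN))$.*

**Proof idea.** Hiding the unpoisoned target samples bounds the loss on triggered inputs of the target class. The three conditions carry this bound to all classes through the nonnegative function $1-\mathcal F_{l_p}+\mathcal G_{l_p}$. The proof is in Appendix B.

**Corollary 4.5 (Theorem 4.5 of Yu et al.).** *Let $\mathcal F,\mathcal G$ satisfy (c1)–(c3). With probability at least $1-\delta$,*
$$\mathcal E_P(\mathcal F,\mathcal D_S)\le\lambda\,O\Big(\frac1\alpha\Big(\mathcal R(\mathcal F,\mathcal D_P)+\mathrm{Rad}_N^{\mathcal D_S^{l_p}}(\mathcal H_{W,D,1})\Big)+\sqrt{\frac{\ln(1/\delta)}{N\alpha}}+\epsilon+\tau\Big).\tag{4}$$
*With probability at least $1-\delta-(V\ln V)^2/N$, this holds for all such pairs simultaneously. The implied constant depends only on $\eta$.*

**Remark 4.6.** The published bound has a further term $(\lambda-1)/\lambda$ inside the $O(\cdot)$, which turns out to be unnecessary. Its constant also depends on $\eta$. The simultaneous statement gives Theorem D.1 of Yu et al., and it applies to a network trained on $\mathcal D_P$.

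### 4.3. Explaining the Simplification

The table lists what each proof uses.

| Task | Yu et al. (2024) | This paper |
|---|---|---|
| Random class sizes | Split by label; Cantelli's inequality | Not needed |
| Dependence in $\mathcal D_P$ | Three subsamples, each shown to be conditionally i.i.d. | One line, (6) |
| Uniform deviation | Rademacher bound for each subsample, rescaled to size $N$ | One symmetrization; Markov's inequality |
| Network capacity | VC bound; Sauer, product and Massart lemmas | The sign-pattern count behind that VC bound |
| Passing to all labels | Four intermediate results, then a change of loss class | One chain, (8) |

The only result quoted in Appendices A and B is the sign-pattern count, a deterministic fact about ReLU networks. Symmetrization is not an added cost, since it also underlies the Rademacher bound that the earlier proof quotes.

## 5. Conclusion

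Both generalization bounds for the clean-label backdoor attack follow from one inequality for an i.i.d. sample with randomly hidden members. The clean bound hides the poisoned target samples, and the poison bound hides the remaining ones.

**Limitations and Future Work.** As in Yu et al., the poisoned positions are random, and the trigger in Theorem 4.4 is fixed before the sample is drawn. Theorem 4.1 needs no such restriction on the trigger, because its proof never looks at the altered samples. We have not tried to weaken (c1)–(c3).

## A. Proof of Theorem 4.1

### A.1. Preliminaries

We use the ReLU case of the main upper bound of Bartlett et al. (2019).

**Theorem A.1 (Bartlett et al.).** *Fix a ReLU architecture with $p$ parameters, $L$ layers and one linear output $g$, in which a unit may read from any earlier layer. As the parameters vary, $\mathbf 1(g>0)$ produces at most $(4ekL)^{pL}$ value vectors on any $k$ inputs.*

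Their statement covers $k\ge pL$. For smaller $k$, the trivial bound $2^k$ suffices.

### A.2. A Bound for Samples with Hidden Members

**Theorem A.2.** *Let $z=(z_1,\dots,z_N)$ be i.i.d., let $H$ be a class of $[0,1]$-valued functions with $\Pi_H(2N)<\infty$, and let $0<\rho<1$. Given $z$, let $U$ be a uniformly random $s$-element subset of a set $T\subseteq[N]$, where $T$ and $s\le\rho|T|$ may depend on $z$. With probability at least $1-\delta$, every $h\in H$ satisfies*
$$(1-\rho)\,\mathbb Eh\le\frac2N\Big(\sum_{i\notin U}h(z_i)+\log_2\frac{\Pi_H(2N)}\delta\Big).\tag{5}$$

*Proof.* Put $\gamma=(1-\rho)/2$ and
$$X=\sup_{h\in H}\ (1+\gamma\,\mathbb Eh)^N\,2^{-\sum_{i\notin U}h(z_i)}.$$
It suffices to show that $\mathbb EX\le\Pi_H(2N)$. Markov's inequality then gives $X\le\Pi_H(2N)/\delta$ with probability at least $1-\delta$. Taking logarithms gives (5), since $\log_2(1+u)\ge u$ on $[0,1]$.

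**Average over $U$.** Fix $z$ and $a\in[0,1]^N$. A given $k$-element set lies in $U$ with probability either $0$ or $\prod_{r=0}^{k-1}\frac{s-r}{|T|-r}\le\rho^k$. Independently of $U$, let $B$ contain each $i$ independently with probability $a_i/2$. Since $2^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E_U\,2^{-\sum_{i\notin U}a_i}\le\mathbb E_U\prod_{i\notin U}\Big(1-\frac{a_i}2\Big)=\mathbb P(B\subseteq U)\le\mathbb E\,\rho^{|B|}=\prod_{i=1}^N(1-\gamma a_i).\tag{6}$$

**Symmetrize.** Let $z'$ be a copy of $z$ independent of $(z,U)$, so that $(1+\gamma\,\mathbb Eh)^N=\mathbb E_{z'}\prod_i(1+\gamma h(z_i'))$. Let $A$ be the set of pairs $(a,b)=\big((h(z_i))_i,(h(z_i'))_i\big)$ with $h\in H$. It has at most $\Pi_H(2N)$ elements and does not depend on $U$. Move the supremum inside $\mathbb E_{z'}$, bound it by a sum over $A$, and apply (6):
$$\mathbb EX\le\mathbb E\sum_{(a,b)\in A}\prod_i(1+\gamma b_i)(1-\gamma a_i)\le\mathbb E\sum_{(a,b)\in A}\prod_i\big(1+\gamma(b_i-a_i)\big).$$
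Exchanging $z_i$ with $z_i'$ preserves the law of $(z,z')$ and exchanges $a_i$ with $b_i$. So the last expectation is unchanged if each $b_i-a_i$ is multiplied by a sign $\sigma_i$. Averaging over independent uniform signs turns every product into $1$. Hence $\mathbb EX\le\mathbb E|A|\le\Pi_H(2N)$. ∎

### A.3. Estimate the Growth Function

A *comparison* is a tuple $(x,j,j',c)\in\mathbb R^n\times[m]^2\times\mathbb R$. Its outcome for a network is $\mathbf 1(f_j(x)-f_{j'}(x)>c)$.

**Lemma A.3.** *On any $k$ comparisons, $\mathcal H_{W,D}$ produces at most $2^{O(V\ln(Vk))}$ outcome vectors.*

*Proof.* Encode $j$ and $j'$ by $u,u'\in\{\pm1\}^m$, equal to $+1$ only at $j$ and at $j'$ respectively. Given a network, choose $M$ larger than every $|f_i(x)|$ on the $k$ inputs. On these inputs,
$$f_j(x)-f_{j'}(x)-c=\sum_{i=1}^m\mathrm{ReLU}(f_i(x)+Mu_i)-\sum_{i=1}^m\mathrm{ReLU}(f_i(x)+Mu_i')-c.$$
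The right side is computed from $(x,u,u',c)$ by one fixed architecture with $L=D+2$ and $p=O(W^2D+mW)$. Thus $pL=O(V)$, and Theorem A.1 applies. ∎

### A.4. Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Let $H$ consist of the losses $h(x,y)=\mathbf 1(\widehat{\mathcal F}(x)\ne y)$. The $m^2$ comparisons $(x,j,j',0)$ determine $\widehat{\mathcal F}(x)$, so $\log_2\Pi_H(2N)=O(V\ln(VN))$. Apply Theorem A.2 with $U=J$ and $\rho=\alpha$. The samples outside $J$ appear unchanged in $\mathcal D_P$, so $\sum_{i\notin J}h(z_i)\le N\mathcal E(\mathcal F,\mathcal D_P)$. ∎

*Proof of Corollary 4.2.* Note that $2\le4-2\alpha$. The left side of (1) is at most $1$, so any summand $t$ on the right may be replaced by $\min(t,1)\le\sqrt t$. This gives the $\delta$ term of (2).

If $N<V\ln^2V$, the first claim is empty. Otherwise $\ln(VN)=2\ln V+\ln(N/V)\le3\sqrt{N/V}$. Hence $V\ln(VN)/N\le3\sqrt{V/N}$, which gives (2).

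The second claim is trivial for $N<V$. For $N\ge V$, use $\ln(VN)\le2\ln N$ and replace the complexity term by its square root as well. ∎

## B. Proof of Theorem 4.4

Put $q(\mathcal F)=\mathbb E_{\mathcal D_S^{l_p}}[1-\mathcal F_{l_p}(x+\mathcal P(x))]$. We first bound $q$, and then bound $\mathcal E_P$ by $q$.

### B.1. Estimate the Loss on the Target Class

Let $h_{\mathcal F}(x,y)=\mathbf 1(y=l_p)\big(1-\mathcal F_{l_p}(x+\mathcal P(x))\big)$, so that $\mathbb Eh_{\mathcal F}=\eta\,q(\mathcal F)$. To account for rounding, obtain $U$ from $T\setminus J$ by deleting one uniformly random element, if there is one. Given the sample, $U$ is a uniform subset of $T$ of a fixed size at most $(1-\alpha)|T|$. Since $h_{\mathcal F}(z_i)=0$ for $i\notin T$ and $1-u\le-\ln u$,
$$\sum_{i\notin U}h_{\mathcal F}(z_i)\le1+\sum_{i\in J}h_{\mathcal F}(z_i)\le1+N\mathcal R(\mathcal F,\mathcal D_P).$$
For part (a), apply Theorem A.2 with $\rho=1-\alpha$ and $H=\{h_{\mathcal F}\}$. With probability at least $1-\delta$, and with $\kappa=1$,
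$$q(\mathcal F)\le\frac2{\alpha\eta}\Big(\mathcal R(\mathcal F,\mathcal D_P)+\frac{\kappa+\log_2(1/\delta)}N\Big).\tag{7}$$

For part (b), we first round the logits. With $t_j=f_j-f_{l_p}$, we have $1-\mathcal F_{l_p}=1-(1+\sum_{j\ne l_p}e^{t_j})^{-1}$. The derivative of this expression in $t_j$ lies in $[0,e^{-|t_j|}]$. Move each $t_j$ to the nearest multiple of $1/N$ in $[-N,N]$, rounding ties down. Each move changes the value by at most $\max(1/(2N),e^{-N})\le1/N$.

The rounded loss is therefore within $m/N$ of $h_{\mathcal F}$. Its value at a point is determined by at most $2mN^2$ comparisons with grid midpoints. By Lemma A.3, the class $H$ of rounded losses has $\log_2\Pi_H(2N)=O(V\ln(VN))$. Theorem A.2 for this class gives (7) for all $\mathcal F$ at once, with $\kappa=1+2m+\log_2\Pi_H(2N)$.

### B.2. Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Let $v=1-\mathcal F_{l_p}+\mathcal G_{l_p}\ge0$. Wherever $\widehat{\mathcal F}\ne l_p$, we have $\mathcal F_{l_p}\le1/2$ and so $v\ge1/2$.

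By (c2) and $\lambda\ge1$, the law of $\mathcal P(x)$ under $\mathcal D_S$ is at most $\lambda$ times its law under $\mathcal D_S^{l_p}$. By (c3), the mean of $|v(\mathcal P(x))-v(x+\mathcal P(x))|$ is at most $\tau$ under $\mathcal D_S$, and hence at most $\tau/\eta$ under $\mathcal D_S^{l_p}$. Using (c1) in the last step,
$$\begin{aligned}\tfrac12\mathcal E_P(\mathcal F,\mathcal D_S)&\le\mathbb E_{\mathcal D_S}v(x+\mathcal P(x))\le\mathbb E_{\mathcal D_S}v(\mathcal P(x))+\tau\\&\le\lambda\,\mathbb E_{\mathcal D_S^{l_p}}v(\mathcal P(x))+\tau\le\lambda\big(q(\mathcal F)+\epsilon+\tau/\eta\big)+\tau.\end{aligned}\tag{8}$$
Substituting (7) and using $\tau\le\lambda\tau/\eta$ gives (3). ∎

*Proof of Corollary 4.5.* Replace the $\delta$ term of (3) by its square root, as in Appendix A.4. It remains to absorb $\kappa/N$.

On samples with label $l_p$, the class $\mathcal H_{W,D,1}$ contains every constant in $(0,1)$. Let $Z=\sum_{i\le N}\sigma_i$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{N/3}$, so
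$$\mathrm{Rad}_N^{\mathcal D_S^{l_p}}(\mathcal H_{W,D,1})\ge\frac{\mathbb E|Z|}{2N}\ge\frac1{\sqrt{12N}}.\tag{9}$$
It therefore suffices to have $\kappa=O(\sqrt N)$. This is clear for $\kappa=1$. The simultaneous claim is empty unless $N\ge(V\ln V)^2$. In that case $\ln(VN)=3\ln V+\ln(N/V^2)\le4\sqrt N/V$, so again $\kappa=O(\sqrt N)$. ∎

## C. Dependence on the Architecture

This appendix concerns only the constants in the $O(1/N)$ failure probabilities. The proofs above do not use it.

**Proposition C.1.** *Inequality (2) cannot hold with probability $1-\delta-O(1/N)$ if both implied constants are independent of $W$.*

*Proof.* We use the main theorem of Shen et al. (2022) in dimension one with their depth parameter equal to $1$. It says that, for each integer $w\ge1$, every $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $131\Lambda/(w^2\log_3(w+2))$ of a ReLU network of width $W=81(w+2)$ and depth $31$.

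Put $N=\lfloor w^2\log_3(w+2)/525\rfloor$. Any signs on the points $j/(2N)$, $j\in[2N]$, have a $4N$-Lipschitz interpolant, which is approximated with error less than $1$. So for $m=2$, the class $\mathcal H_{W,31}$ realizes every labeling of these points.

Let $\mathcal D_S$ be uniform on the points, with half of them in each class. Take $\mathcal P=0$ and $\alpha=\delta=1/2$. For every training set, some network is correct on the sampled points and wrong on all the others. Its empirical error is $0$, and its population error is at least $1/2$. But $V/N\to0$ as $w\to\infty$, so the right side of (2) tends to $0$. ∎

For the simultaneous poison bound, Yu et al. apply the Rademacher bound to triggered inputs. The complexity that their argument delivers is thus taken under the law $\mathcal Q$ of $(x+\mathcal P(x),l_p)$ for $(x,l_p)\sim\mathcal D_S^{l_p}$. For completeness we record this variant, by a shortened form of their argument.

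**Proposition C.2.** *With $\mathcal Q$ in place of $\mathcal D_S^{l_p}$ in the Rademacher term, (4) holds simultaneously for all pairs satisfying (c1)–(c3), with probability at least $1-\delta-4/(\eta N)$.*

*Proof.* Theorem 3.3 of Mohri et al. (2018) concerns a $[0,1]$-valued class and $s$ i.i.d. samples. It states that, with probability at least $1-\delta$, every expectation exceeds its sample mean by at most $2\,\mathrm{Rad}_s+\sqrt{\ln(1/\delta)/(2s)}$.

Given the labels and $J$, the $s=|J|\le\alpha N$ poisoned samples are i.i.d. from $\mathcal Q$. Replacing each $h$ by $1-h$ does not change the Rademacher complexity, and $k\,\mathrm{Rad}_k$ is nondecreasing in $k$ by Jensen's inequality. So with probability at least $1-\delta$, every $\mathcal F$ satisfies
$$s\,q(\mathcal F)\le N\mathcal R(\mathcal F,\mathcal D_P)+2N\,\mathrm{Rad}_N^{\mathcal Q}(\mathcal H_{W,D,1})+\sqrt{\alpha N\ln(1/\delta)/2}.$$
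This is also true when $s=0$. By Chebyshev's inequality, $|T|\ge\eta N/2$ except with probability $4/(\eta N)$. In that case $\frac{\alpha\eta N}2q(\mathcal F)\le s\,q(\mathcal F)+1$. Absorb the $1$ by (9), whose proof applies equally to $\mathcal Q$, and substitute into (8). ∎
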